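\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dconv}{\stackrel{\mathrm{d}}{\longrightarrow}}

\title{Tail Dependence Estimators for Max-Stable Time Series:\\
Asymptotic Normality by Counting Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
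Oesting and Rapp showed that the empirical tail dependence coefficients of a stationary max-stable time series are asymptotically normal whenever the pairwise coefficients are summable. We give a short proof under the same assumptions. The exceedance times form a union of Poisson clusters, and a single variance bound shows that these clusters may be counted one at a time. What remains is a compound Poisson vector with a fixed jump distribution. The proof uses no blocks, no association and no limit theorem for dependent variables. It also gives the asymptotic variance as a sum of squares, which shows that this variance can vanish and tells exactly when it does.
\end{abstract}

\section{Introduction}

Large values of a time series often arrive together, and tail dependence coefficients measure this tendency. Throughout, $X=(X_t)_{t\in\ZZ}$ is stationary and max-stable with $\alpha$-Fr\'echet margins, so that
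\[
p(u):=\PP(X_0>u)=1-\exp(-u^{-\alpha}),\qquad u>0.
\]
For a finite non-empty set $K\subset\ZZ$, put
\[
\chi_K(u):=\frac{\PP(X_t>u\text{ for all }t\in K)}{p(u)},
\qquad
\chi_K:=\lim_{u\to\infty}\chi_K(u).
\]
In the case of two time points, $\chi_{\{0,h\}}=2-\theta_h$, where $\theta_h\in[1,2]$ is the pairwise extremal coefficient.

Fix $T=\{0,t_1,\ldots,t_d\}$ with $0<t_1<\dots<t_d$. Then $\chi_T$ is the limiting probability that an exceedance at time $0$ is followed by exceedances at all the lags $t_1,\dots,t_d$. Given thresholds $u_n$, it is estimated by a ratio of two counts,
\begin{equation}\label{eq:estimator}
\widehat\chi_{T,n}:=\frac{S_{T,n}}{S_{0,n}},
\qquad
S_{K,n}:=\sum_{t=1}^n\one\{X_{t+s}>u_n\text{ for all }s\in K\}.
\end{equation}
Here the subscript $0$ stands for $K=\{0\}$, and $0/0:=0$. One asks that $u_n\to\infty$ and that the expected number $np(u_n)$ of exceedances tends to infinity as well.

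The main result of Oesting and Rapp \cite[Theorem~6]{OR} says that $\widehat\chi_{T,n}$ is then asymptotically normal at rate $\sqrt{np(u_n)}$, provided that
\begin{equation}\label{eq:SRD}
\sum_{h=1}^\infty(2-\theta_h)<\infty. \tag{SRD}
\end{equation}
By \cite{MORS}, this condition is short range dependence in the sense of \cite{KS}. The earlier theorem of Davis and Mikosch \cite{DM} covers more general series but needs mixing rates, and the central limit theorems for max-stable fields in \cite{DE,KDR} also go through mixing coefficients. For the same estimators in linear series with long memory, see \cite{SOS}.

The proof in \cite{OR} is the only one we know of under \eqref{eq:SRD} alone. It bounds covariances of joint exceedances through inequalities for extremal coefficients and derives the limiting variances. It then cuts the sample into large and small blocks, discards the small ones, decouples the large ones by a covariance inequality for associated variables \cite{BS}, and checks Lindeberg's condition. Newman's inequality \cite{Newman} would shorten the decoupling step but leave the others in place. Quoting a central limit theorem for dependent arrays, such as \cite{Neumann}, would move part of the work into the citation.

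We prove the result, Theorem~\ref{thm:main} below, without these steps. The times at which $X$ exceeds $u$ form a union of Poisson clusters. Raising $u$ makes the clusters rarer but does not change the distribution of their shapes, and \eqref{eq:SRD} gives their size a finite second moment. A cluster added at a high threshold usually finds no other exceedance nearby, so it raises $S_{K,n}$ by an amount that depends only on its shape. The Poincar\'e inequality turns this observation into an approximation of $S_{K,n}$ by a compound Poisson variable, whose characteristic function is explicit. That inequality is elementary, and we include its proof. Beyond textbook probability, we quote only de Haan's spectral representation.

One clause of the original statement needs a correction. It asserts that the limiting variance is strictly positive, and this fails for a simple moving maximum (Example~\ref{ex:degenerate}). We identify the variance and give a necessary and sufficient condition for its positivity.

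The tools we use are known. Weights on finite sets that encode the extremal coefficients appear in \cite{ST,StS,JNS}, and unions of Poisson families of sets are studied in \cite{KaS,FGS}. Replacing a statistic by a sum of independent terms is the idea of H\'ajek's projection method \cite{Hajek}. For the Poincar\'e inequality for Poisson processes, see \cite{LP}. The principle that nearly deterministic increments force normality underlies second order Poincar\'e inequalities \cite{Chatterjee,LPS}, and related difference operator methods have been applied to Boolean models \cite{HLS} and to max-infinitely divisible vectors \cite{CD}. Our contribution is the observation that the first order inequality, applied to clusters, is enough for the estimator \eqref{eq:estimator}.

Section~\ref{sec:clusters} describes the clusters, Section~\ref{sec:variance} contains the variance bound, and Section~\ref{sec:normality} completes the proof. Section~\ref{sec:boundary} discusses when the limiting variances are zero or infinite. The Poincar\'e inequality is proved in Appendix~\ref{sec:appendix}.

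\section{Max-Stable Time Series and Their Clusters}\label{sec:clusters}

By de Haan's representation \cite{deHaan}, we may assume that
\[
X_t=\sup_{i\in\NN}\Gamma_i^{-1/\alpha}W_t^{(i)},\qquad t\in\ZZ.
\]
Here the pairs $(\Gamma_i,W^{(i)})$ form a Poisson process on $(0,\infty)\times[0,\infty)^\ZZ$ with intensity $\mathrm{d}r\otimes\PP(W\in\cdot)$, and $W$ is a non-negative process with $\EE W_t^\alpha=1$ for all $t$.

Fix $u>0$ and write $\lambda=u^{-\alpha}$. The set of exceedance times is
\[
\Xi:=\{t:X_t>u\}=\bigcup_{i\in\NN}B_i,
\qquad
B_i:=\big\{t:(W_t^{(i)})^\alpha>\Gamma_i/\lambda\big\}.
\]
We call the non-empty $B_i$ \emph{clusters}. The points $\Gamma_i/\lambda$ have rate $\lambda$, so the clusters form a Poisson process on the non-empty subsets of $\ZZ$ with intensity $\lambda\nu$, where
\[
\nu(\cdot):=\int_0^\infty\PP\big(\{t:W_t^\alpha>r\}\in\cdot\,\big)\,\mathrm{d}r
\]
does not depend on $u$. For finite $K\subset\ZZ$,
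\begin{equation}\label{eq:theta}
\nu\{B:B\cap K\neq\emptyset\}=\EE\max_{t\in K}W_t^\alpha=:\theta_K\le|K|
\end{equation}
is the extremal coefficient of $K$, with $\theta_\emptyset=0$, $\theta_{\{t\}}=1$ and $\theta_h=\theta_{\{0,h\}}$. Since $\PP(\Xi\cap K=\emptyset)=e^{-\lambda\theta_K}$, stationarity gives $\theta_{j+K}=\theta_K$ for all $j\in\ZZ$.

Let $\cA$ be the countable family of finite sets $A\subset\ZZ$ with $\min A=0$, which we call \emph{shapes}. Every finite non-empty subset of $\ZZ$ equals $j+A$ for exactly one pair $(j,A)\in\ZZ\times\cA$. We write $\nu_B:=\nu(\{B\})$.

\begin{lemma}\label{lem:clusters}
Under \eqref{eq:SRD}, the measure $\nu$ is concentrated on finite sets, $\nu_{j+A}=\nu_A$ for all $j\in\ZZ$ and $A\in\cA$, and
\begin{equation}\label{eq:moment}
\sum_{A\in\cA}\nu_A|A|^2=1+2\sum_{h=1}^\infty(2-\theta_h)<\infty.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:theta}, $\nu\{B:s,t\in B\}=2-\theta_{|t-s|}$. Summing over $t$ gives, for every $s$,
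\begin{equation}\label{eq:size}
\int_{\{B\,:\,s\in B\}}|B|\,\nu(\mathrm{d}B)=1+2\sum_{h=1}^\infty(2-\theta_h)<\infty.
\end{equation}
Hence $\nu$-almost every set is finite. For finite sets $K\supset B\ne\emptyset$, inclusion--exclusion gives
\[
\nu\{B':B'\cap K=B\}=\sum_{C\subset B}(-1)^{|C|+1}\theta_{C\cup(K\setminus B)}.
\]
The right side is unchanged when $B$ and $K$ are shifted together, and the left side decreases to $\nu_B$ as $K\uparrow\ZZ$. Thus $\nu_{j+B}=\nu_B$. Finally, exactly $|A|$ translates of a shape $A$ contain $s$, so \eqref{eq:size} is \eqref{eq:moment}.
\end{proof}

Let $N_{j,A}$ be the number of clusters equal to $j+A$. By the lemma, under \eqref{eq:SRD} we have almost surely
\begin{equation}\label{eq:model}
\Xi=\bigcup_{(j,A)\,:\,N_{j,A}\ge1}(j+A),
\qquad
N_{j,A}\sim\mathrm{Poisson}(\lambda\nu_A)\ \text{ independent}.
\end{equation}
For a finite non-empty $K\subset\ZZ$, let
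\[
c_K(A):=\big|\{r\in\ZZ:r+K\subset A\}\big|\le|A|
\]
be the number of copies of $K$ inside $A$. In particular, $c_{\{0\}}(A)=|A|$. The next lemma identifies $\chi_K$ and bounds the bias.

\begin{lemma}\label{lem:bias}
Under \eqref{eq:SRD}, $\chi_K=\sum_{A\in\cA}\nu_Ac_K(A)$, and $\chi_K(u)=\chi_K+O(p(u))$ as $u\to\infty$.
\end{lemma}

\begin{proof}
Put $a:=\nu\{B:K\subset B\}=\sum_A\nu_Ac_K(A)$. The event $K\subset\Xi$ occurs if some cluster contains $K$. Otherwise it requires at least two clusters that meet $K$, and the number of such clusters is Poisson with mean $\lambda\theta_K$. Therefore
\[
1-e^{-\lambda a}\le\PP(K\subset\Xi)\le\lambda a+\tfrac12(\lambda\theta_K)^2 .
\]
Divide by $p(u)=\lambda+O(\lambda^2)$.
\end{proof}

\section{Variance Behavior}\label{sec:variance}

From now on we use \eqref{eq:model} at the threshold $u_n$, and we write $\lambda_n=u_n^{-\alpha}$ and $[n]=\{1,\dots,n\}$. We compare
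\[
S_{K,n}=\sum_{t\in[n]}\one\{t+K\subset\Xi\}
\qquad\text{with}\qquad
L_{K,n}:=\sum_{j\in[n]}\sum_{A\in\cA}c_K(A)N_{j,A}.
\]
The second sum counts the copies of $K$ separately in each cluster that starts in $[n]$. By \eqref{eq:moment}, it has almost surely finitely many non-zero terms and is square integrable. The comparison uses the following standard inequality, proved in Appendix~\ref{sec:appendix}.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Let $F$ be a square integrable function of countably many independent Poisson variables $N_i$ with means $\mu_i$. Let $D_iF$ be the change in $F$ when $N_i$ is increased by one. Then
\[
\Var F\le\sum_i\mu_i\,\EE\big[(D_iF)^2\big].
\]
\end{lemma}

\begin{prop}\label{prop:key}
Assume \eqref{eq:SRD} and $u_n\to\infty$. For every finite $K\subset\ZZ$ containing $0$,
\[
\Var(S_{K,n}-L_{K,n})=o(n\lambda_n).
\]
\end{prop}

\begin{proof}
Write $S=S_{K,n}$ and $L=L_{K,n}$. By Lemma~\ref{lem:poincare},
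\[
\frac{\Var(S-L)}{n\lambda_n}\le\sum_{A\in\cA}\nu_A\,\varepsilon_n(A),
\qquad
\varepsilon_n(A):=\frac1n\sum_{j\in\ZZ}\EE\big[(D_{j,A}S-D_{j,A}L)^2\big].
\]
By \eqref{eq:moment} and dominated convergence, it suffices to show for each shape $A$ that $\varepsilon_n(A)\le2|K|^2|A|^2$ and that $\varepsilon_n(A)\to0$.

Fix $A$, and let $R$ be the set of all $r\in\ZZ$ such that $r+K$ meets $A$. Then $0\in R$ and $c_K(A)\le|R|\le|K||A|$. Adding the cluster $j+A$ can affect only those summands of $S$ with $t\in j+R$. Hence
\begin{equation}\label{eq:differences}
0\le D_{j,A}S\le\big|(j+R)\cap[n]\big|\le|R|,
\qquad
D_{j,A}L=c_K(A)\one\{j\in[n]\}.
\end{equation}
We have $\sum_j|(j+R)\cap[n]|=n|R|$, and $(x-y)^2\le x^2+y^2$ for $x,y\ge0$. This gives the bound
\[
\varepsilon_n(A)\le|R|^2+c_K(A)^2\le2|K|^2|A|^2.
\]
For the limit, we distinguish three positions of $j+R$.
\begin{itemize}
\item If $j+R$ is disjoint from $[n]$, both differences in \eqref{eq:differences} are zero.
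\item If $j+R\subset[n]$, both differences equal $c_K(A)$ unless $\Xi$ meets $j+R+K$. That event has probability at most $|R||K|\lambda_n$, and there are at most $n$ such $j$.
\item Otherwise $j+R$ straddles an end of $[n]$. There are at most $2(\max R-\min R)$ such $j$.
\end{itemize}
Both differences always lie in $[0,|R|]$, so
\[
\varepsilon_n(A)\le|R|^2\Big(|R||K|\lambda_n+\frac{2(\max R-\min R)}{n}\Big)\longrightarrow0. \qedhere
\]
\end{proof}

\section{Asymptotic Normality}\label{sec:normality}

We first treat the numerator and the denominator of \eqref{eq:estimator} jointly. Put
\[
Z_{K,n}:=\frac{S_{K,n}-\EE S_{K,n}}{\sqrt{np(u_n)}},
\qquad
v(A):=\begin{pmatrix}c_T(A)\\|A|\end{pmatrix},
\qquad
\Sigma:=\sum_{A\in\cA}\nu_A\,v(A)v(A)'.
\]

\begin{thm}\label{thm:joint}
Suppose that the stationary max-stable series $X$ with $\alpha$-Fr\'echet margins satisfies \eqref{eq:SRD}. If $u_n\to\infty$ and $np(u_n)\to\infty$, then
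\[
(Z_{T,n},Z_{0,n})'\dconv\mathcal N(0,\Sigma).
\]
\end{thm}

\begin{proof}
Let $m:=n\lambda_n$, so that $m\sim np(u_n)\to\infty$. By Proposition~\ref{prop:key} and Slutsky's lemma, it suffices to prove the convergence for $(\mathbf L_n-\EE\mathbf L_n)/\sqrt m$, where
\[
\mathbf L_n:=(L_{T,n},L_{0,n})'=\sum_{A\in\cA}v(A)\sum_{j\in[n]}N_{j,A}.
\]
The inner sums are independent Poisson variables with means $m\nu_A$. Thus, for $z\in\RR^2$,
\[
\EE\,e^{\mathrm{i}z'(\mathbf L_n-\EE\mathbf L_n)/\sqrt m}
=\exp\bigg\{\sum_{A\in\cA}\nu_A\,m\Big(e^{\mathrm{i}z'v(A)/\sqrt m}-1-\frac{\mathrm{i}z'v(A)}{\sqrt m}\Big)\bigg\}.
\]
The summand for $A$ tends to $-\frac12\nu_A(z'v(A))^2$, and its modulus is at most $\frac12\nu_A(z'v(A))^2$. These bounds are summable by \eqref{eq:moment}, so the characteristic function tends to $\exp(-z'\Sigma z/2)$.
\end{proof}

The theorem of Oesting and Rapp follows by taking the quotient.

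\begin{thm}\label{thm:main}
In the setting of Theorem~\ref{thm:joint},
\begin{equation}\label{eq:main}
\sqrt{np(u_n)}\,\big(\widehat\chi_{T,n}-\chi_T(u_n)\big)\dconv\mathcal N(0,\sigma^2),
\qquad
\sigma^2=\sum_{A\in\cA}\nu_A\big(c_T(A)-\chi_T|A|\big)^2<\infty.
\end{equation}
If moreover $np(u_n)^3\to0$, then
\[
\sqrt{np(u_n)}\,\big(\widehat\chi_{T,n}-\chi_T\big)\dconv\mathcal N(0,\sigma^2).
\]
We have $\sigma^2>0$ if and only if $c_T(A)/|A|$ is not constant on $\{A\in\cA:\nu_A>0\}$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:joint}, $S_{0,n}/(np(u_n))=1+Z_{0,n}/\sqrt{np(u_n)}\to1$ in probability. In particular $\PP(S_{0,n}>0)\to1$. Since $\EE S_{T,n}=\chi_T(u_n)\,\EE S_{0,n}$, on this event we have
\[
\sqrt{np(u_n)}\,\big(\widehat\chi_{T,n}-\chi_T(u_n)\big)
=\frac{np(u_n)}{S_{0,n}}\big(Z_{T,n}-\chi_T(u_n)Z_{0,n}\big).
\]
Theorem~\ref{thm:joint} and Slutsky's lemma give a centered normal limit with variance $(1,-\chi_T)\Sigma(1,-\chi_T)'=\sigma^2$. The second claim follows because, by Lemma~\ref{lem:bias},
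\[
\sqrt{np(u_n)}\,\big(\chi_T(u_n)-\chi_T\big)=O\Big(\sqrt{np(u_n)^3}\Big).
\]
Finally, $\sigma^2=0$ means that $c_T(A)/|A|=\chi_T$ whenever $\nu_A>0$. No other constant value of this ratio is possible, since $\sum_A\nu_Ac_T(A)=\chi_T$ and $\sum_A\nu_A|A|=\chi_{\{0\}}=1$.
\end{proof}

\begin{rem}[Comparison with the statements in \cite{OR}]\leavevmode
\begin{enumerate}
\item[(a)] Sorting pairs of copies of $K$ and $K'$ by their relative position gives $c_K(A)c_{K'}(A)=\sum_{h\in\ZZ}c_{K\cup(h+K')}(A)$. By Lemma~\ref{lem:bias}, the entries of $\Sigma$ are therefore
\[
\Sigma_{11}=\chi_T+2\sum_{h=1}^\infty\chi_{T\cup(h+T)},\qquad
\Sigma_{12}=\sum_{h\in\ZZ}\chi_{T\cup\{h\}},\qquad
\Sigma_{22}=1+2\sum_{h=1}^\infty(2-\theta_h).
\]
The diagonal entries are the variances $\sigma_T^2$ and $\sigma_0^2$ of \cite[Theorem~5]{OR}.
\item[(b)] Theorem~\ref{thm:joint} thus contains \cite[Theorem~5]{OR}, with $S_{T,n}/(np(u_n))$ centered at its mean $\chi_T(u_n)$ as in the proof given there. The printed centering $\chi_T$ is valid when $np(u_n)^3\to0$, by Lemma~\ref{lem:bias}. Some such condition is needed: for independent $X_t$ and $T=\{0,1\}$, the normalized bias equals $\sqrt{np(u_n)^3}$.
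\item[(c)] The second display of \cite[Theorem~6]{OR} is centered at a symbol $\chi_{T,n}$. The proof there shows that $\chi_T$ is meant.
\end{enumerate}
\end{rem}

\section{Degenerate Limits and Long Range Dependence}\label{sec:boundary}

The proof is complete, and we close with some comments on its scope. Formula \eqref{eq:main} shows that the fluctuations of the ratio come from the variety of cluster shapes. With only one shape they disappear at this scale, so the clause ``$\sigma^2>0$'' in \cite[Theorem~6]{OR} cannot hold without a further assumption.

\begin{example}\label{ex:degenerate}
Let $X_t=2^{-1/\alpha}\max(Y_t,Y_{t-1})$ with independent standard $\alpha$-Fr\'echet variables $Y_t$, and let $T=\{0,1\}$. Then $\theta_1=3/2$ and $\theta_h=2$ for $h\ge2$, so \eqref{eq:SRD} holds. The only shape with positive weight is $A=\{0,1\}$, with $\nu_A=1/2$. Hence $\chi_T=1/2$ and $\sigma^2=\frac12(1-\frac12\cdot2)^2=0$.
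\end{example}

\begin{example}
Assume \eqref{eq:SRD}, and suppose that the values $W_t$, $t\in\ZZ$, are almost surely positive and distinct. This is the case for Brown--Resnick series whose variogram vanishes only at the origin. Then $\chi_T=\EE\min_{t\in T}W_t^\alpha>0$. By Lemma~\ref{lem:clusters}, almost surely all level sets $\{t:W_t^\alpha>r\}$, $r>0$, are finite. They are therefore singletons for a non-trivial interval of values of $r$, and so $\nu_{\{0\}}>0$. A singleton contains no copy of $T$, whence $\sigma^2\ge\nu_{\{0\}}\chi_T^2>0$.
\end{example}

At the other extreme, suppose that \eqref{eq:SRD} fails. Then the normalized variance of the denominator diverges, as shown in \cite[Proposition~2]{OR}. For completeness, we recall the reason. Since
\[
\Cov\big(\one\{X_0>u_n\},\one\{X_h>u_n\}\big)=e^{-\lambda_n\theta_h}-e^{-2\lambda_n}\ge\lambda_ne^{-2\lambda_n}(2-\theta_h)
\]
and $p(u_n)\le\lambda_n$, every sequence $u_n\to\infty$ satisfies
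\[
\Var Z_{0,n}\ge e^{-2\lambda_n}\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)(2-\theta_h)\longrightarrow\infty .
\]

\begin{thebibliography}{99}

\bibitem{BS} Bulinski, A. and Shashkin, A. (2007). \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific.

\bibitem{Chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} \textbf{143} 1--40.

\bibitem{CD} Costac\`eque-Cecchi, B. and Decreusefond, L. (2025). Functional analysis of multivariate max-stable distributions. arXiv:2509.02200.

\bibitem{DM} Davis, R. A. and Mikosch, T. (2009). The extremogram: A correlogram for extreme events. \emph{Bernoulli} \textbf{15} 977--1009.

\bibitem{deHaan} de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} \textbf{12} 1194--1204.

\bibitem{DE} Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Process. Appl.} \textbf{122} 3790--3811.

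\bibitem{ES} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9} 586--596.

\bibitem{FGS} Forsstr\"om, M. P., Gantert, N. and Steif, J. E. (2024). Poisson representable processes. arXiv:2401.13412.

\bibitem{Hajek} H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.} \textbf{39} 325--346.

\bibitem{HLS} Hug, D., Last, G. and Schulte, M. (2016). Second-order properties and central limit theorems for geometric functionals of Boolean models. \emph{Ann. Appl. Probab.} \textbf{26} 73--135.

\bibitem{JNS} Jan{\ss}en, A., Neblung, S. and Stoev, S. (2022). Tail-dependence, exceedance sets, and metric embeddings. arXiv:2212.01044.

\bibitem{KaS} Kabluchko, Z. and Stoev, S. (2012). Stochastic integral representations and classification of sum- and max-infinitely divisible processes. arXiv:1207.4983.

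\bibitem{KDR} Koch, E., Dombry, C. and Robert, C. Y. (2018). A central limit theorem for functions of stationary max-stable random fields on $\RR^d$. arXiv:1801.07152.

\bibitem{KS} Kulik, R. and Spodarev, E. (2021). Long range dependence of heavy-tailed random functions. \emph{J. Appl. Probab.} \textbf{58} 569--593.

\bibitem{LPS} Last, G., Peccati, G. and Schulte, M. (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Related Fields} \textbf{165} 667--723.

\bibitem{LP} Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} \textbf{150} 663--690.

\bibitem{MORS} Makogin, V., Oesting, M., Rapp, A. and Spodarev, E. (2021). Long range dependence for stable random processes. \emph{J. Time Series Anal.} \textbf{42} 161--185.

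\bibitem{Neumann} Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. \emph{ESAIM Probab. Stat.} \textbf{17} 120--134.

\bibitem{Newman} Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} \textbf{74} 119--128.

\bibitem{OR} Oesting, M. and Rapp, A. (2023). Long memory of max-stable time series as phase transition: Asymptotic behaviour of tail dependence estimators. arXiv:2305.10168. Statements and numbering refer to the arXiv version.

\bibitem{SOS} Scheffel, I., Oesting, M. and Stupfler, G. (2026). Central limit theory for serial tail dependence estimators in heavy-tailed long memory linear time series. arXiv:2608.10944.

\bibitem{ST} Schlather, M. and Tawn, J. (2002). Inequalities for the extremal coefficients of multivariate extreme value distributions. \emph{Extremes} \textbf{5} 87--102.

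\bibitem{StS} Strokorb, K. and Schlather, M. (2015). An exceptional max-stable process fully parameterized by its extremal coefficients. \emph{Bernoulli} \textbf{21} 276--302.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:poincare}}\label{sec:appendix}

Both steps of this proof are classical. First consider a square integrable function $f(N)$ of a single Poisson variable $N$ with mean $\mu$, and put $d_k=f(k+1)-f(k)$. Let $N'$ be an independent copy of $N$. Up to sign, $f(N)-f(N')$ is a sum of $|N-N'|$ consecutive $d_k$, so the Cauchy--Schwarz inequality gives
\[
\big(f(N)-f(N')\big)^2\le\sum_{k\ge0}d_k^2\,(N-N')\big(\one\{N>k\}-\one\{N'>k\}\big).
\]
All terms on the right are non-negative. Taking expectations, halving, and using $\EE[N\one\{N>k\}]=\mu\PP(N\ge k)$, we obtain
\begin{equation}\label{eq:onedim}
\Var f(N)\le\sum_{k\ge0}d_k^2\,\Cov\big(N,\one\{N>k\}\big)=\mu\sum_{k\ge0}d_k^2\,\PP(N=k)=\mu\,\EE\big[d_N^2\big].
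\end{equation}

The passage to many variables $N_1,N_2,\dots$ is the Efron--Stein inequality \cite{ES}. Let $\EE_i$ denote integration over $N_i$ alone. By independence,
\[
\Delta_i:=\EE[F\mid N_1,\dots,N_i]-\EE[F\mid N_1,\dots,N_{i-1}]=\EE[F-\EE_iF\mid N_1,\dots,N_i].
\]
These martingale differences are orthogonal and sum to $F-\EE F$ in $L^2$. Jensen's inequality, followed by \eqref{eq:onedim} with the other variables held fixed, yields
\[
\Var F=\sum_i\EE\big[\Delta_i^2\big]\le\sum_i\EE\big[(F-\EE_iF)^2\big]\le\sum_i\mu_i\,\EE\big[(D_iF)^2\big],
\]
as claimed. \qed

\end{document}
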